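# SINGLE-INDEX MODELS WITH WEAKLY DEPENDENT GAUSSIAN DATA: LOW-DEGREE LOWER BOUNDS AND MATCHING ONLINE SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analyses of online stochastic gradient descent (SGD) usually treat correlation between samples as a source of bias. We determine how much it can help when a non-convex problem must be solved from a random start. We study $d$-dimensional single-index models with generative exponent $k\ge3$, whose computational sample threshold for independent data is $d^{k/2}$. The inputs form a stationary isotropic Gaussian stream. Its autocorrelations $r_\ell$ may depend on $d$ and must have a sufficiently small absolute sum. The threshold becomes $\min\{d^{k/2},d/\Delta\}$. Here $\Delta=(\sum_{\ell\ge1} r_\ell^{2k})^{(k-2)/(k-1)}$ if the labels carry a Hermite component of order $k+1$, and $\Delta=\sum_{\ell\ge1} r_\ell^{2k-2}$ otherwise. A polylogarithmic factor below this threshold, estimators of polylogarithmic degree fail, under a condition on the link that holds whenever the label set is finite. A polylogarithmic factor above it, one-pass mini-batch SGD with a temporal filter succeeds, provided that the link and correlations are known and $|r_\ell|\le\ell^{-a}$ beyond lag $d$ for some $a>3/2$. These bounds give the cost of subsampling as a function of the gap and the decay of correlations.

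## 1 INTRODUCTION

We consider the problem of finding a unit vector $\theta_*\in\mathbb R^d$ from a stream $\xi_t=(x_t,y_t)$, where each $x_t$ is standard Gaussian and $y_t$ depends on the inputs only through $\langle\theta_*,x_t\rangle$. This *single-index model* is a standard test case for non-convex online SGD (Ben Arous et al., 2021). With independent samples, its difficulty is set by an integer $k$, the *generative exponent*. About $\max\{d,d^{k/2}\}$ samples suffice, and statistical-query and low-degree lower bounds indicate that efficient algorithms cannot improve on this (Damian et al., 2024). Phase retrieval has $k=2$. For $k\ge3$, almost all of the samples are spent on leaving the neighborhood of a random initialization.

For dependent data, Anonymous (2026) asks how the sampling rule and the decay of correlations affect non-convex SGD. That work proves last-iterate convergence from an initialization of small loss, using subsampling or mini-batching to reduce the bias of a $\phi$-mixing stream. It also proposes a preconditioner based on long-run variances. We ask the global version of its question: how many observations from a given stream are needed to find the solution from scratch?

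Correlated examples are known to make some Boolean learning problems easier (Bshouty et al., 2005; Cornacchia et al., 2026), so removing dependence may have a price. To compute that price, one needs the whole trade-off between correlation and sample size, including correlations that vanish as $d$ grows. One also needs a lower bound for a single dependent trajectory.

We obtain this trade-off for weakly dependent Gaussian streams. For example, take $k=3$ and an autoregressive stream with a small coefficient $\rho>0$. Up to logarithms, the threshold is

$$\min\{d^{3/2},\,d\rho^{-3}\}\qquad\text{or}\qquad\min\{d^{3/2},\,d\rho^{-4}\},$$

according to whether or not the labels carry a fourth-order Hermite component. With independent data, that component has no effect on the exponent.

### 1.1 Our contributions

1. We prove a low-degree lower bound for estimation from any stationary isotropic Gaussian stream with a small absolute sum of autocorrelations (Theorem 3.3). It covers links with $k\ge3$ and uniformly square-integrable posterior densities, including noiseless links with finitely many labels. The estimator may depend arbitrarily on the labels.
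2. We match this bound up to logarithms by one-pass SGD from a random start, with $O(d)$ memory (Theorem 4.2). The method knows the link and the correlations, and it needs a decay condition beyond lag $d$. It weights lag $\ell$ by $r_\ell^k$ and $r_\ell^{k-1}$.
3. We deduce the cost of subsampling for moving-average, autoregressive and polynomially correlated streams (Corollary 5.1).

Low-degree lower bounds are a standard form of evidence for computational hardness. They do not rule out all polynomial-time algorithms, and we do not claim that our SGD method is itself a low-degree polynomial. Throughout, "threshold" refers to this pair of bounds.

### 1.2 Related work

**Optimization with dependent observations.** Ma et al. (2022) compare subsampling and mini-batching for convex losses, and Anonymous (2026) treats local gradient domination. Worst-case lower bounds show that slow mixing can increase the sample complexity (Duchi et al., 2012; Bresler et al., 2020; Sarkar et al., 2026). These results concern convex or gradient-dominated problems, where locating a good region is not the obstacle.

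**Index models and helpful correlations.** Damian et al. (2024; 2025) establish the threshold for independent data. Their low-degree bounds concern detection. We use the partial-trace statistic of Damian et al. (2024) for the $d^{k/2}$ branch of our upper bound. Bshouty et al. (2005) learn DNF formulas from random walks using products of correlated labels, an idea that we also use. The closest work on SGD is Cornacchia et al. (2026), who learn juntas from a random walk on the hypercube. Random shifts of the inputs can also help (Cornacchia et al., 2025). To our knowledge, neither the dependence on the autocorrelation sequence nor a matching lower bound was known. Our first case amplifies a weak initial estimate, as in tensor PCA with side information (Montanari & Richard, 2014).

**Low-degree estimation.** Our certificate adapts the cumulant recursion of Schramm & Wein (2022) and the dual viewpoint of Sohn & Wein (2025). The additional difficulty is that the posterior of the latent indices does not factor over time. We control it by a cluster expansion (Kotecký & Preiss, 1986).

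## 2 PRELIMINARIES

**Notations:** $\mathrm{He}_j$ is the monic Hermite polynomial, so that $\mathbb E\,\mathrm{He}_j(z)^2=j!$ for $z\sim N(0,1)$. The symmetric Hermite tensor $\mathbf H_k(x)$ satisfies $\langle\mathbf H_k(x),\theta^{\otimes k}\rangle=\mathrm{He}_k(\langle\theta,x\rangle)$ for unit $\theta$. Norms of vectors, matrices and tensors are Euclidean (Frobenius). Constants $c,C>0$ depend only on the link unless stated otherwise, and $0^0=1$.

**Assumption 2.1.** *The inputs are centered and jointly Gaussian, with $\mathbb E[x_sx_t^\top]=r_{|s-t|}I_d$ and $r_0=1$. Given the inputs, the real-valued labels are independent, and $y_t$ is drawn from a fixed Markov kernel, the link, at $z_t=\langle\theta_*,x_t\rangle$. The sequence $(r_\ell)$ may depend on $d$.*

For one pair $(z,y)$, define

$$\zeta_j(y)=\mathbb E[\mathrm{He}_j(z)\mid y],\qquad \lambda_j=\mathbb E\,\zeta_j(y)^2,\qquad k=\min\{j\ge1:\lambda_j>0\}.$$

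We assume throughout that $3\le k<\infty$. Only the lower bound needs the next condition.

**Assumption 2.2.** *The law of $z$ given $y$ has a density $f_y$ with respect to $N(0,1)$, and $\|f_y\|_{L^2(N(0,1))}\le M$ for almost every $y$.*

For a finite label set, this holds with $M^2=1/\min_y\mathbb P(y)$.

### 2.1 Dependence of the data stream

Let $S_\beta=\sum_{\ell\ge1}|r_\ell|^\beta$. We always take $S_1\le1/4$. The correlation matrix of any finite set of times then has spectrum in $[1/2,3/2]$. Define

$$q_r=\begin{cases}S_{2k}^{1/(k-1)},&\lambda_{k+1}>0,\\ S_{2k-2}^{1/(k-2)},&\lambda_{k+1}=0,\end{cases}\qquad \Delta=q_r^{k-2},\qquad n_*=\min\Big\{d^{k/2},\frac d\Delta\Big\}.\tag{1}$$

Hölder's inequality gives $S_{2k-2}\le S_2^{1/(k-1)}S_{2k}^{(k-2)/(k-1)}$, so $S_{2k-2}\le q_r^{k-2}$ in both cases. Interpolating with $S_1\le1$ gives

$$S_\beta\le q_r^{(k-2)(\beta-1)/(2k-3)},\qquad 1\le\beta\le2k-2.\tag{2}$$

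Both cases in (1) occur for every $k$. Take $y\in\{\pm1\}$ with $\mathbb E[y\mid z]=u(z)$, and note that a function with $|u|\le1$ can have any sufficiently small prescribed Hermite coefficients of orders $0,\dots,k+1$.

### 2.2 Fluctuations along the stream

Both of our main theorems use the following variance bounds. The proof is in Appendix A.

**Lemma 2.3.** *Suppose Assumption 2.1 holds and $S_1\le1/4$. Let $U_t=U(\xi_t)$ and $V_t=V(\xi_t)$ be centered, with $L^4$ norms at most one. For finitely supported deterministic weights,*

$$\operatorname{Var}\Big(\sum_tw_tU_t\Big)\le C\sum_tw_t^2,\qquad \operatorname{Var}\Big(\sum_{s\ne t}w_{st}U_sV_t\Big)\le C\sum_{s\ne t}w_{st}^2 .$$

## 3 A LOW-DEGREE LOWER BOUND

A *degree-$D$ estimator* is a matrix $\widehat W$ whose entries are polynomials of degree at most $D$ in $x_1,\dots,x_n$. Their coefficients may be arbitrary measurable functions of $\mathbf y=(y_1,\dots,y_n)$. We estimate $\theta_*\theta_*^\top$, because the sign of $\theta_*$ need not be identifiable. The zero estimator has squared error one.

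Let $R=(r_{|s-t|})_{s,t\le n}$ and $\omega=R^{-1/2}(z_1,\dots,z_n)^\top\sim N(0,I_n)$. Define symmetric tensors $K_j=K_j(\mathbf y)$ by the expansion at zero

$$K(u):=\log\mathbb E\big[e^{\langle u,\omega\rangle-\|u\|^2/2}\mid\mathbf y\big]=\sum_{j\ge1}\langle K_j,u^{\otimes j}\rangle .\tag{3}$$

These tensors do not depend on $\theta_*$. For independent data they vanish when $j<k$. The next lemma measures how much dependence changes this.

**Lemma 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $S_1\le c$. Then $\mathbb E\|K_1\|^2\le Cn\,q_r^{k-1}$. Almost surely, for all $j\ge2$,*

$$\|K_j\|^2\le C^jn\,q_r^{\max\{k-j,0\}}.$$

To convert this into an estimation bound, we use a *block prior*. Fix $p=\lfloor d/(2D)\rfloor$ disjoint blocks of $2D$ coordinates. Independently in each block, choose a uniform position and a uniform sign. Let $\sigma\in\{0,\pm1\}^d$ carry these signs at these positions, and put $\theta_*=\sigma/\sqrt p$.

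**Proposition 3.2.** *Suppose Assumption 2.1 holds, $D,p\ge2$, and $p^{-1/2}\le q\le1$. Let $\mathbf y$ satisfy*

$$\|K_j\|^2\le(256D^6)^{-j}\,p\,q^{2-j},\qquad 1\le j\le D.\tag{4}$$

*Under the block prior, every degree-$D$ estimator satisfies*

$$\mathbb E\big[\|\widehat W-\theta_*\theta_*^\top\|^2\mid\mathbf y\big]\ge1-17D^2q^2 .$$

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.2 hold with $k\ge3$, and let $\theta_*$ be uniform on the unit sphere, independently of the inputs. There is $c>0$, depending only on the link, with the following property. If*

$$S_1\le c,\qquad 2\le D\le c\,d^{1/15},\qquad n\le c\,D^{-8k}n_*,$$

*then every degree-$D$ estimator based on $\xi_1,\dots,\xi_n$ satisfies*

$$\mathbb E\|\widehat W-\theta_*\theta_*^\top\|^2\ge1-2/D .$$

Taking $D$ to be a power of $\log d$ shows that, a polylogarithmic factor below $n_*$, these estimators are asymptotically no better than zero.

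## 4 A TEMPORAL FILTER FOR ONLINE SGD

Let $j_0=1$ for odd $k$ and $j_0=2$ for even $k$, and set

$$P(\theta,x)=\big\langle\mathbf H_k(x),\ \theta^{\otimes k}+d^{-(k-j_0)/4}\,\theta^{\otimes j_0}\otimes I_d^{\otimes(k-j_0)/2}\big\rangle .$$

Normalize $(r_\ell^k)_{\ell=1}^d$ and $(r_\ell^{k-1})_{\ell=1}^d$ to unit vectors $w$ and $w'$. If $r_1=\dots=r_d=0$, put $w=w'=0$. Observation $i$ supplies the direction

$$\begin{aligned}g_i(\theta)={}&\zeta_k(y_i)\nabla_\theta P(\theta,x_i)+\zeta_{k+1}(y_i)\,x_i\sum_{\ell=1}^dw_\ell\,\zeta_k(y_{i-\ell})\\&+\zeta_k(y_i)\sum_{\ell=1}^dw'_\ell\,\zeta_k(y_{i-\ell})\big(\langle\theta,x_{i-\ell}\rangle x_i-r_\ell\theta\big).\end{aligned}\tag{5}$$

The first term uses one observation at a time. The second produces a weak drift toward $\theta_*$ even at zero overlap. The third applies a lag-window autocovariance of $\zeta_k(y_i)x_i$ to $\theta$. Lag windows are familiar from long-run variance estimation (Newey & West, 1987), but here the window is $r_\ell^{k-1}$.

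By rotational invariance, $P$ is a polynomial in $\langle\theta,x\rangle$, $\|x\|^2$ and $\|\theta\|^2$. The filters store only scalars from past observations. Thus (5) takes $O(d)$ time and memory.

**Lemma 4.1.** *Suppose Assumption 2.1 holds, $S_1\le c$, and $|r_\ell|\le\ell^{-3/2}$ for $\ell>d$. Fix unit vectors $\theta,u$, and put $m=\langle\theta,\theta_*\rangle$. Then $\mathbb Eg_i(\theta)=\psi(m)\theta_*$ for a polynomial $\psi$ with*

$$\psi(m)\ge c\sqrt{d/n_*}\;m,\qquad 0\le m\le1.\tag{6}$$

*The average of $\langle u,g_i(\theta)\rangle$ over $B$ consecutive indices has variance at most $C/B$.*

In particular, $-g_i$ is an unbiased stochastic gradient of $F(\theta)=-\int_0^{\langle\theta,\theta_*\rangle}\psi(m)\,dm$, which we minimize over the sphere.

**Algorithm 1** Temporally filtered mini-batch SGD

**Input:** the link, $r_1,\dots,r_d$, step size $\eta$, batch size $B\ge d$, and number of updates $N$.

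1. Draw a uniform unit vector $\theta_0^+$ and set $\theta_0^-=-\theta_0^+$.
2. For $t=0,\dots,N-1$:
   - Read $d+B$ observations. Let $G_t^\pm$ be the average of $-g_i(\theta_t^\pm)$ over the last $B$.
   - Normalize $\theta_t^\pm-\eta G_t^\pm$ to obtain $\theta_{t+1}^\pm$. Keep $\theta_t^\pm$ if this vector is zero.
   - Skip $B$ observations.
3. Read $B$ more observations. Return the vector $\widehat\theta\in\{\theta_N^+,\theta_N^-\}$ with the larger average of $\zeta_k(y_i)\mathrm{He}_k(\langle\widehat\theta,x_i\rangle)$.

**Theorem 4.2.** *Fix $a>3/2$ and $\delta\in(0,1)$. Suppose Assumption 2.1 holds with $k\ge3$, $S_1\le c$, and $|r_\ell|\le\ell^{-a}$ for $\ell>d$. Run Algorithm 1 with*

$$\eta=C\sqrt{n_*/d},\qquad N=\lceil\log_2d\rceil,\qquad B=\lceil C_\delta\,n_*N\rceil,$$

*where $C_\delta$ depends only on the link and $\delta$. For all sufficiently large $d$ and every $\theta_*$,*

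$$\mathbb P\big(|\langle\widehat\theta,\theta_*\rangle|\ge1-\delta\big)\ge1-\delta .$$

*The algorithm uses $O(n_*\log^2d)$ observations, including the skipped ones.*

## 5 CONSEQUENCES FOR SAMPLING

Keeping one observation in every $g$ replaces $r_\ell$ by $r_{g\ell}$. Define

$$\kappa=\frac{2k(k-2)}{k-1}\quad\text{if }\lambda_{k+1}>0,\qquad\qquad \kappa=2(k-1)\quad\text{if }\lambda_{k+1}=0.$$

**Corollary 5.1.** *Under Assumptions 2.1 and 2.2, Theorems 3.3 and 4.2 apply to the following subsampled streams. Here $n_*$ counts retained observations, the gap $g$ may depend on $d$, and $g_0$ depends only on the link and the original stream.*

| Original stream | Gap | Order of $n_*$ |
|---|---|---|
| $r_1=\pm\rho$ with $0\le\rho\le c$, and $r_\ell=0$ for $\ell\ge2$ | $g=1$ | $\min\{d^{k/2},d\rho^{-\kappa}\}$ |
| The same stream | $g\ge2$ | $d^{k/2}$ |
| $r_\ell=\rho^\ell$ with fixed $\rho\in(0,1)$ | $g\ge g_0$ | $\min\{d^{k/2},d\rho^{-\kappa g}\}$ |
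| $r_\ell\asymp\ell^{-a}$ with fixed $a>3/2$ | $g\ge g_0$ | $\min\{d^{k/2},d\,g^{a\kappa}\}$ |

The first stream is $\phi$-mixing, with a coefficient that vanishes from lag two onward. For small fixed $\rho>0$, a gap of two removes all conditional bias and raises the threshold from order $d$ to $d^{k/2}$. Without subsampling, correlation starts to lower the threshold at $\rho=d^{-(k-2)/(2\kappa)}$, which tends to zero.

The long-run variance $1+2\sum_\ell r_\ell$ of an input coordinate does not determine $n_*$. If the only nonzero correlations are $r_1=-r_2=c/2$, it equals one, as for independent data, but $n_*\asymp d$. If they are $r_1=\dots=r_d=c/d$, it equals $1+2c$, but $n_*=d^{k/2}$.

## 6 CONCLUSION

For single-index models on weakly dependent Gaussian streams, a low-degree lower bound and a one-pass SGD upper bound meet at the threshold (1). Dependence enters through a high power sum of the autocorrelations, and the exponent depends on a Hermite component beyond the generative exponent. Subsampling can therefore reduce local bias while making the global problem polynomially harder. Our results do not cover long memory, anisotropic correlations or multi-index models. The appendices contain all proofs.

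## A PROOF OF LEMMA 2.3

We first recall a Gaussian form of the Efron–Stein inequality (cf. Amit, 1991). Write $y_t$ as a function of $z_t$ and an independent standard Gaussian variable. Call this variable, together with $x_t$, *site $t$*. The sites involved form a vector $\Sigma^{1/2}\chi$, where $\chi$ is standard Gaussian and $\Sigma$ has spectrum in $[1/2,3/2]$.

Let $E_t$ be the coordinate embedding of site $t$. Conditioning on all other sites acts on the $h$-th Wiener chaos of $\chi$ as $(I-P_t)^{\otimes h}$, where $P_t$ is the orthogonal projection

$$P_t=\Sigma^{-1/2}E_t(E_t^\top\Sigma^{-1}E_t)^{-1}E_t^\top\Sigma^{-1/2}.$$

We have $\sum_tP_t\succeq\frac12\Sigma^{-1}\succeq\frac13I$. Also $I-(I-P_t)^{\otimes h}\succeq P_t\otimes I^{\otimes(h-1)}$ for $h\ge1$. Conditional expectation is the best $L^2$ approximation, so

$$\operatorname{Var}\Phi\le3\sum_t\mathbb E(\Phi-\Phi_t)^2\tag{7}$$

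whenever each $\Phi_t$ is a function of the sites other than $t$.

For $T=\sum_tw_tU_t$, deleting the $t$-th term in (7) gives $\mathbb ET^2\le3\|w\|^2$. This is the first claim. Applying (7) to $T^2$, with $\Phi_t=(T-w_tU_t)^2$, gives

$$\|T\|_{L^4}^4\le9\|w\|^4+3\|w\|^2(2\|T\|_{L^4}+\|w\|)^2 .$$

Hence $\|T\|_{L^4}\le C\|w\|$, and likewise with $V$ in place of $U$.

In the quadratic form, the terms involving site $t$ sum to $U_t\sum_{u\ne t}w_{tu}V_u+V_t\sum_{s\ne t}w_{st}U_s$. By Cauchy–Schwarz, this has second moment at most $C(\sum_uw_{tu}^2+\sum_sw_{st}^2)$. Now apply (7). ∎

## B PROOF OF LEMMA 3.1

Fix $\mathbf y$, put $A=R-I$, and define

$$Z(b)=\mathbb E_{z\sim N(0,R)}\prod_{t=1}^nf_{y_t}(z_t+b_t).$$

Bayes' formula and a Gaussian change of mean give $K(u)=\log Z(R^{1/2}u)-\log Z(0)$. Write $\log Z(b)=\sum_\nu L_\nu b^\nu$ near zero, where $\nu$ ranges over multi-indices. The squared norm of a symmetric tensor is at most the sum of the squared coefficients of its polynomial. Since $R\preceq2I$,

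$$\|K_j\|^2\le2^j\sum_{s=1}^n\ \sum_{|\nu|=j,\ \nu_s\ge1}L_\nu^2 .\tag{8}$$

### B.1 Diagrams

A *diagram* $\Gamma=(\mu,\nu)$ has $\mu_{st}$ edges between sites $s\ne t$ and $\nu_t$ legs at site $t$. The degree of $t$ is $\deg t=\nu_t+\sum_s\mu_{st}$. The support of $\Gamma$ is the set of sites of positive degree, and $v=v(\Gamma)$ is its size. Let $|\mu|$ be the number of edges, and set

$$\operatorname{wt}(\Gamma)=\prod_{s<t}\frac{A_{st}^{\mu_{st}}}{\mu_{st}!}\prod_t\frac{b_t^{\nu_t}}{\nu_t!}\,\zeta_{\deg t}(y_t),\qquad \operatorname{ind}(\Gamma)=|\mu|-v+2 .$$

Here $\zeta_0=1$, and Assumption 2.2 gives $|\zeta_j|\le M\sqrt{j!}$. A diagram is *connected* if its support is nonempty and connected by its edges.

In a diagram of nonzero weight, every positive degree is at least $k$. Therefore $2|\mu|+|\nu|\ge kv$, that is,

$$\operatorname{ind}(\Gamma)\ge\frac{(k-2)v}2+2-\frac{|\nu|}2.\tag{9}$$

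If such a diagram is nonempty and has fewer than $k$ legs, then $v\ge2$.

**Lemma B.1.** *Suppose $S_1\le c$ and $\max_t|b_t|\le1/8$. For every site $s$ and integer $1\le\beta\le k+1$,*

$$\sum_\Gamma|\operatorname{wt}(\Gamma)|\,e^{v(\Gamma)}\le CS_\beta,$$

*where the sum is over connected diagrams containing $s$ with $v\ge2$ and $\operatorname{ind}(\Gamma)\ge\beta$.*

*Proof.* Choose a spanning tree $T$ of $\Gamma$ that contains an edge maximizing $|A_{tu}|$ among the edges of $\Gamma$. Choose $\beta-1$ further edges, counted with multiplicity, and let $\mu'$ record the edges that remain. These choices, together with $\nu$, determine $\Gamma$.

Split the degree accordingly as $\deg t=\tau_t+\chi_t+\delta_t+\nu_t$, and use

$$\sqrt{(\deg t)!}\le2^{\deg t}\sqrt{\tau_t!\,\chi_t!\,\delta_t!\,\nu_t!},\qquad \mu_{tu}!\ge\mu'_{tu}!.$$

Fix $T$. The sum over legs contributes at most $\sum_{j\ge0}4^{-j}$ per site. The sum over $\mu'$ contributes

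$$\sum_{\mu'}\prod_{t\in T}\Big[\delta_t!\prod_{u\ne t}\frac{(4|A_{tu}|)^{\mu'_{tu}}}{\mu'_{tu}!}\Big]^{1/2}\le\prod_{t\in T}\Big[\sum_{j\ge0}(8S_1)^j\Big]^{1/2}\le C^v.\tag{10}$$

The first inequality is the generalized Cauchy–Schwarz inequality (Finner, 1992), followed by the multinomial theorem. It applies because each variable $\mu'_{tu}$ occurs in exactly two factors.

There are at most $v^{2(\beta-1)}$ choices of the further edges. Their product of $|A|$-values is at most $\sum_{tu\in T}|A_{tu}|^{\beta-1}$, and $\prod_t\chi_t!\le C$. The required sum is therefore at most

$$\sum_{T\ni s}C^v\prod_{t\in T}\sqrt{\tau_t!}\ \prod_{tu\in T}|A_{tu}|\ \sum_{tu\in T}|A_{tu}|^{\beta-1}.$$

Root $T$ at $s$. A vertex with $j$ children has $\sqrt{\tau_t!}\le2\,j!$, so the factorials are absorbed by summing over orderings of the children. There are at most $4^v$ rooted ordered tree shapes. For each shape and distinguished edge, summing over the sites from the leaves inward gives at most $2S_\beta(2S_1)^{v-2}$. The total is at most $\sum_{v\ge2}C^vS_\beta S_1^{v-2}\le CS_\beta$. ∎

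### B.2 The cluster expansion

For $\max_t|b_t|\le1/8$ we have $Z(b)=\sum_\Gamma\operatorname{wt}(\Gamma)$. To see this, replace each $f_{y_t}$ by a function $f_t\in L^2(N(0,1))$, and $\zeta_j(y_t)$ by $\mathbb E[f_t\mathrm{He}_j]$. For polynomials the identity is Wick's formula. Both sides are continuous multilinear forms in $(f_t)$. For the series, this follows from the bound on legs and (10), applied to all $n$ sites. For $Z$, it holds because $R\prec2I$, so that $N(b,R)$ has a square-integrable density with respect to $N(0,I)$.

Weights factor over connected components. We use the following form of the Kotecký–Preiss theorem (Friedli & Velenik, 2017, Chapter 5, Theorem 5.4), with diagrams grouped by their supports.

> Suppose $\sum_{\Gamma\ni s}|\operatorname{wt}(\Gamma)|e^{v(\Gamma)}\le1$ for every site $s$, where the sum is over connected diagrams. Then $\log Z$ is an absolutely convergent sum over *clusters*, which are tuples of connected diagrams whose supports have a connected intersection graph. Each cluster contributes the product of its weights times a coefficient depending only on that graph. The clusters containing a given $\Gamma$ have total absolute contribution at most $|\operatorname{wt}(\Gamma)|e^{v(\Gamma)}$. The same expansion holds on every subset of the sites.

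The hypothesis holds when $\max_t|b_t|\le b_0$, for a small constant $b_0$. Indeed, diagrams with one site contribute at most $2eMb_0$, and Lemma B.1 bounds the rest by $CS_1$.

Each cluster contributes a monomial in $b$. To bound coefficients of degree $j$, we evaluate absolute contributions at $b_t\equiv b_0$ and divide by $b_0^j$.

### B.3 Bounds on the coefficients

Fix $s$. A cluster contributing to the inner sum of (8) contains a diagram that has a leg at $s$ and at most $j$ legs in all.

**Orders $j\ge k$.** The theorem above gives $\sum|L_\nu|\le b_0^{-j}$, which suffices.

**Orders $3\le j<k$.** By (9), the diagram has index at least $k-j/2$. Lemma B.1 gives $\sum|L_\nu|\le CS_{k-j/2}$. By (2), $S_{k-j/2}^2\le q_r^{k-j}$, because

$$(k-2)(2k-j-2)-(k-j)(2k-3)=(j-3)(k-1)+1>0 .$$

**Order two.** By (9) and integrality, the index is at least $k$, with one exception: two sites $s,t$ joined by $k-1$ edges, with one leg at each. Clusters containing this diagram contribute at most $C|A_{st}|^{k-1}$ to the coefficient of $b_sb_t$. All other clusters contribute at most $CS_k$ in total. Since $S_k^2\le S_2S_{2k-2}$,

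$$\sum L_\nu^2\le C(S_{2k-2}+S_k^2)\le Cq_r^{k-2}.$$

**Order one.** Let $L_s$ be the coefficient of $b_s$. Differentiating $Z$ gives

$$L_s=\sum_\Gamma\frac{\operatorname{wt}(\Gamma)}{b_s}\cdot\frac{Z_{\setminus\Gamma}(0)}{Z(0)}.$$

The sum is over connected diagrams whose only leg is at $s$, and $Z_{\setminus\Gamma}$ omits the support of $\Gamma$. The logarithm of the last ratio is minus the sum of the legless clusters meeting that support. The ratio is therefore at most $e^v$. Legless diagrams have index at least $k$ by (9), so the ratio is also $\exp(O(vS_k))$.

Diagrams of index at least $k+1$ contribute $O(S_{k+1})$. By (9), the remaining diagrams have index $k$ and are of two kinds:

- two sites $s,t$ joined by $k$ edges;
- only for $k=3$, three sites $s,t,u$ with single edges $st$ and $su$ and a double edge $tu$.

Their total absolute weight is $O(S_k)$. Replacing their ratios by one costs $O(S_k^2)$, and $S_k^2\le S_{k-1}S_{k+1}\le S_{k+1}$. Consequently,

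$$\begin{aligned}L_s={}&\frac{\zeta_{k+1}(y_s)}{k!}\sum_tA_{st}^k\,\zeta_k(y_t)\\&+\mathbf 1_{\{k=3\}}\frac{\zeta_3(y_s)}2\sum_{t<u}A_{st}A_{su}A_{tu}^2\,\zeta_3(y_t)\zeta_3(y_u)+O(S_{k+1}),\end{aligned}$$

uniformly in $\mathbf y$. We now average over $\mathbf y$. The factors in front of the two sums are bounded.

The first term vanishes if $\lambda_{k+1}=0$. Otherwise Lemma 2.3 bounds its second moment by $CS_{2k}=Cq_r^{k-1}$.

For $k=3$, Lemma 2.3 bounds the variance of the double sum by

$$C\sum_{t,u}A_{st}^2A_{su}^2A_{tu}^4\le C\sum_{t,u}A_{st}^4A_{tu}^4\le CS_4^2 .$$

Mehler's formula, recalled in (14) below, gives $|\mathbb E\zeta_3(y_t)\zeta_3(y_u)|\le C|A_{tu}|^3$. The mean of the double sum is thus $O(S_1S_5)=O(S_4)$, and its second moment is $O(S_{k+1}^2)$.

Finally, (2) gives $S_{k+1}^2\le q_r^{k-1}$, because $2k(k-2)-(k-1)(2k-3)=k-3\ge0$. Hence $\mathbb EL_s^2\le Cq_r^{k-1}$. Substituting these bounds into (8) proves the lemma. ∎

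## C PROOFS OF THE LOWER BOUNDS

### C.1 Proof of Proposition 3.2

All expectations in this subsection are conditional on $\mathbf y$. Let $X=R^{-1/2}(x_1,\dots,x_n)^\top\in\mathbb R^{n\times d}$. This change of variables preserves degrees, and $X\theta_*=\omega$. The pair $(\omega,\mathbf y)$ is independent of $\theta_*$. Given $\theta_*$, the part of $X$ orthogonal to $\theta_*$ is standard Gaussian and independent of that pair. Hence, for $e_\Theta=\exp(\langle\Theta,X\rangle-\|\Theta\|^2/2)$,

$$\mathbb E[e_\Theta\mid\theta_*]=e^{K(\Theta\theta_*)}.$$

For a polynomial $J(\Theta)$, let ${:}J{:}$ be obtained by replacing each monomial $\Theta^\alpha$ by the product Hermite polynomial $\mathrm{He}_\alpha(X)$. Suppose $\theta_*$ vanishes on all columns used by $J$. Those columns of $X$ are then standard Gaussian and independent of the others, so

$$\mathbb E[e_\Theta\,{:}J{:}\mid\theta_*]=J(\Theta)\,e^{K(\Theta\theta_*)}.\tag{11}$$

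Fix coordinates $i,i'$ in different blocks, called the *root blocks*, and put $\varphi=\sigma_i\sigma_{i'}$. We construct a random variable $\Xi$ of small norm that has the same inner product as $\varphi$ with every polynomial in $X$ of degree at most $D$.

**The certificate.** A *word* is a nonempty tuple $\mathbf a=(a_1,\dots,a_j)$ of coordinates lying in the blocks. Writing $\Theta_a$ for column $a$ of $\Theta$, set

$$J_{\mathbf a}(\Theta)=p^{-j/2}\langle K_j,\Theta_{a_1}\otimes\dots\otimes\Theta_{a_j}\rangle,\qquad\sigma^{\mathbf a}=\sigma_{a_1}\cdots\sigma_{a_j}.$$

Let $H$ be an ordered list of $L=L(H)$ words, with total length $|H|$. Let $J_H$ and $\sigma^H$ be the products over its words. As power series,

$$e^{K(\Theta\theta_*)}=\sum_H\frac{J_H(\Theta)\,\sigma^H}{L(H)!}.$$

Let $\mathcal E_H$ be the event that $\sigma$ vanishes on every coordinate used by $H$. If $|H|\le D$, then $H$ uses at most half of any block, so $\mathbb P(\mathcal E_H)\ge2^{-|H|}$. For such lists, define $\gamma(H)$ recursively by

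$$\mathbb E[\varphi\sigma^H]=\sum_{H'\subseteq H}\gamma(H')\,\mathbb E[\sigma^{H\setminus H'}\mid\mathcal E_{H'}].\tag{12}$$

The sum is over the $2^L$ sublists, and the term $H'=H$ equals $\gamma(H)$. Put

$$\Xi=\sum_{|H|\le D}\frac{\gamma(H)}{L(H)!}\;{:}J_H{:}\;\frac{\mathbf 1_{\mathcal E_H}}{\mathbb P(\mathcal E_H)} .$$

By (11) and (12), the Taylor series of $\mathbb E[e_\Theta\Xi]$ and $\mathbb E[e_\Theta\varphi]$ agree through degree $D$. Since $e_\Theta=\sum_\alpha\Theta^\alpha\mathrm{He}_\alpha(X)/\alpha!$, the variables $\Xi$ and $\varphi$ have the same orthogonal projection onto polynomials in $X$ of degree at most $D$.

**The coefficients.** Three facts follow from (12) by induction on $L$, starting from $\gamma(\emptyset)=0$.

(a) We have $|\gamma(H)|\le(L+1)^L$. Indeed, all expectations in (12) lie in $[-1,1]$, and $1+\sum_{l<L}\binom Ll(l+1)^l\le(L+1)^L$.

(b) If $\gamma(H)\ne0$, then $H$ uses each root block an odd number of times and every other block an even number of times. Suppose the parity is wrong in some block. The left side of (12) then vanishes by sign symmetry. For each proper sublist $H'$, either its parity is wrong in that block and $\gamma(H')=0$, or $\sigma^{H\setminus H'}$ is odd in the sign of that block. In the latter case the conditional expectation vanishes, since $\mathcal E_{H'}$ concerns only positions.

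(c) Suppose $H$ splits into $H_1$ and a nonempty $H_2$, where $H_2$ uses no root block and no block used by $H_1$. Then $\gamma(H)=0$. Proper sublists meeting $H_2$ have coefficient zero by induction. Independence of the blocks then gives

$$\gamma(H)=\mathbb E[\sigma^{H_2}]\Big(\mathbb E[\varphi\sigma^{H_1}]-\sum_{H'\subseteq H_1}\gamma(H')\,\mathbb E[\sigma^{H_1\setminus H'}\mid\mathcal E_{H'}]\Big)=0 .$$

Now let $\gamma(H)\ne0$, put $h=|H|$, and let $V$ be the number of non-root blocks used. By (c), the words connect all of these blocks to the root blocks. When the words are added in a connected order, a word of length $j$ brings at most $j-1$ new blocks. Together with (b), this gives

$$V\le h-L,\qquad 2V+2\le h.\tag{13}$$

**The norm of the certificate.** Two terms of $\Xi$ are orthogonal unless their lists use every coordinate equally often. Indeed, on $\mathcal E_H\cap\mathcal E_{H'}$ all relevant columns are independent standard Gaussians, and the two Hermite polynomials have different degrees in some column. At most $2^hh!$ lists of total length $h$ share the same multiplicities, and we apply Cauchy–Schwarz within each such class.

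A homogeneous polynomial $J=\langle T,\Theta^{\otimes h}\rangle$ satisfies $\mathbb E({:}J{:})^2\le h!\|T\|^2$ under the standard Gaussian law. By (4),

$$\mathbb E\Big({:}J_H{:}\,\frac{\mathbf 1_{\mathcal E_H}}{\mathbb P(\mathcal E_H)}\Big)^2\le2^hh!\,(256D^6)^{-h}\,p^{L-h}q^{2L-h}.$$

For fixed $h$, there are at most $2^h$ choices of word lengths and at most $2^h$ values of $V$. Given these, there are at most $p^V(2Dh)^h$ lists, since $V+2\le h$. By (13) and $p^{-1/2}\le q\le1$,

$$p^V\,p^{L-h}q^{2L-h}=(pq^2)^{-(h-L-V)}\,q^{h-2V}\le q^2 .$$

Using $\gamma(H)^2\le(2h)^{2h}$ and $h\le D$, we obtain

$$\mathbb E\,\Xi^2\le q^2\sum_{h=2}^D(128D^6)^h(256D^6)^{-h}\le q^2 .$$

Thus the projection of $\theta_{*,i}\theta_{*,i'}=\varphi/p$ has squared norm at most $q^2/p^2$. All other off-diagonal entries of $\theta_*\theta_*^\top$ vanish, and the off-diagonal entries have total square $1-1/p$. Since $p\ge d/(4D)$, the squared error of any degree-$D$ estimator is at least

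$$1-\frac1p-\frac{d^2q^2}{p^2}\ge1-17D^2q^2 .\qquad∎$$

### C.2 Proof of Theorem 3.3

The uniform prior is a mixture of rotations of the block prior. The input law and the class of estimators are invariant under rotations. It therefore suffices to prove the bound for the block prior.

By Lemma 3.1 and Markov's inequality, with probability at least $1-1/D$ the labels satisfy

$$\|K_j\|^2\le(CD)^jn\,q_r^{\max\{k-j,0\}}\qquad\text{for all }j\ge1 .$$

Let $\varepsilon=c_1D^{-7}$, with $c_1\le1/5$ so small that $CD\varepsilon\le(256D^6)^{-1}$. Put $q=\max\{p^{-1/2},\varepsilon q_r\}$. If the constant $c$ in the theorem is small enough, the bound on $D$ gives $p^{-1/2}\le\varepsilon$. Hence $q_r\le q/\varepsilon\le1$.

We also have $pq^{2-k}\ge(4D)^{-k/2}n_*$, so the bound on $n$ gives $n\le\varepsilon^kpq^{2-k}$. For the labels above,

$$\|K_j\|^2\le(CD)^jn\,(q/\varepsilon)^{k-j}\le(CD\varepsilon)^jp\,q^{2-j}.$$

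This implies (4). By Proposition 3.2, the error is at least $(1-1/D)(1-17D^2\varepsilon^2)\ge1-2/D$. ∎

## D PROOFS OF THE UPPER BOUNDS

### D.1 Proof of Lemma 4.1

Write $\widehat U_j=\mathbb E[U(z)\mathrm{He}_j(z)]$. For standard Gaussians $z,z'$ with correlation $r$, Mehler's formula states that

$$\mathbb E[U(z)V(z')]=\sum_{j\ge0}\widehat U_j\widehat V_j\,r^j/j!.\tag{14}$$

Take $U(z)=\mathbb E[\zeta_k(y)\mid z]$ and $V(z)=\mathbb E[\zeta_{k+1}(y)\mid z]$. Their coefficients vanish below order $k$, while $\widehat U_k=\lambda_k$ and $\widehat V_{k+1}=\lambda_{k+1}$. The identity $z\mathrm{He}_j=\mathrm{He}_{j+1}+j\mathrm{He}_{j-1}$ then gives

$$\begin{aligned}\mathbb E[zV(z)U(z')]&=\lambda_k\lambda_{k+1}\,r^k/k!+O(|r|^{k+1}),\\ \mathbb E[U(z)U(z')(zz'-r)]&=\lambda_k^2\,r^{k-1}/(k-1)!+O(|r|^k).\end{aligned}$$

The input components orthogonal to $\theta_*$ are independent of all indices and labels. The two lag-$\ell$ terms in (5) therefore have means $w_\ell\theta_*$ and $w'_\ell m\theta_*$ times these two expectations at $r=r_\ell$. Also $\mathbb E[\zeta_k(y)\mathbf H_k(x)]=\lambda_k\theta_*^{\otimes k}$.

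Let $S'_\beta=\sum_{\ell=1}^d|r_\ell|^\beta$. If $\lambda_{k+1}=0$, the second term of (5) vanishes identically. In either case, for small $S_1$ and $m\ge0$,

$$\psi(m)\ge c\Big(m^{k-1}+d^{-(k-j_0)/4}m^{j_0-1}+\mathbf 1_{\{\lambda_{k+1}>0\}}\sqrt{S'_{2k}}+m\sqrt{S'_{2k-2}}\Big).$$

For $\alpha\ge0$ we have $\alpha+m^{k-1}\ge\alpha^{(k-2)/(k-1)}m$, as one sees by comparing $m$ with $\alpha^{1/(k-1)}$. Apply this with $\alpha=d^{-(k-1)/4}$ when $k$ is odd, and with $\alpha=\sqrt{S'_{2k}}$ when $\lambda_{k+1}>0$. It follows that

$$\psi(m)\ge c\,\max\{d^{-1/2},q'_r\}^{(k-2)/2}\,m,$$

where $q'_r$ is defined by (1) with $S'$ in place of $S$. For $\beta\ge2k-2$, the decay condition gives $S_\beta-S'_\beta\le d^{-k}$. Hence $q_r\le q'_r+d^{-1}$, which proves (6).

We turn to the variance. The polynomial $\langle u,\nabla_\theta P\rangle$ has bounded $L^2$ norm, because $\|I_d^{\otimes(k-j_0)/2}\|=d^{(k-j_0)/4}$. Gaussian hypercontractivity bounds its $L^8$ norm, and Jensen's inequality bounds those of $\zeta_k$ and $\zeta_{k+1}$. After centering, the first part of Lemma 2.3 applies to the first term of (5).

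The other terms average to three quadratic forms in the centered variables

$$\zeta_k(y),\qquad \zeta_k(y)\langle u,x\rangle,\qquad \zeta_k(y)\langle\theta,x\rangle,\qquad \zeta_{k+1}(y)\langle u,x\rangle .$$

These variables have bounded $L^4$ norms. Each form has zero diagonal, and its squared weights sum to at most $1/B$. The second part of Lemma 2.3 completes the proof. ∎

### D.2 Proof of Theorem 4.2

**Separating the batches.** Let $R$ now be the correlation matrix of the observations that the algorithm uses. Let $R_0$ be its block-diagonal part, with one block for each of the $N+1$ batches. Both have spectrum in $[1/2,3/2]$. The formula for the relative entropy of Gaussians bounds the divergence between the two input laws by

$$Cd\,\|R-R_0\|^2\le CdNB\sum_{\ell>B}\ell^{-2a}\le CNd^{3-2a}=o(1),$$

since $B\ge d$. Generating the labels cannot increase this divergence. By Pinsker's inequality, we may treat the batches as independent at a cost of $o(1)$ in probability.

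**A good event.** Put $\tau=\delta/(4k)$. Follow the run whose initial overlap with $\theta_*$ is positive, and write $m_t=\langle\theta_t,\theta_*\rangle$. With probability at least $1-\tau$, we have $m_0\ge\tau/\sqrt d$.

Let $\varepsilon_t=-G_t-\psi(m_t)\theta_*$. The iterate $\theta_t$ is independent of batch $t$, so Lemma 4.1 gives $\mathbb E\|\varepsilon_t\|^2\le Cd/B$ and $\mathbb E\langle\varepsilon_t,\theta_*\rangle^2\le C/B$. Choose the constant in $\eta$ so that (6) gives $\eta\psi(m)\ge4m$ on $[0,1]$. For large $C_\delta$, Markov's inequality and a union bound show that, with probability at least $1-\tau$,

$$\eta\|\varepsilon_t\|\le\tau,\qquad\eta|\langle\varepsilon_t,\theta_*\rangle|\le\tau/\sqrt d\qquad\text{for all }t<N .$$

**Last-iterate convergence.** Work on these two events, and let $T_t=\sqrt{1-m_t^2}/m_t$. Suppose $m_t\ge\tau/\sqrt d$. The unnormalized update then has component at least $4m_t$ along $\theta_*$, and its orthogonal component has norm at most $\sqrt{1-m_t^2}+\tau$. Since $1/m_t\le1+T_t$,

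$$T_{t+1}\le\frac{T_t}4+\frac{\tau(1+T_t)}4\le\frac{T_t}2+\frac\tau4 .$$

By induction $T_t\le\max\{T_0,\tau/2\}$, which preserves the condition on $m_t$. For large $d$,

$$T_N\le2^{-N}\sqrt d/\tau+\tau/2\le\tau,$$

and so $m_N\ge1-\tau^2$.

**Selecting the run.** For a candidate with overlap $m$, the final average has mean $\lambda_km^k$. By Lemma 2.3 its variance is $O(1/B)$. Outside a further event of probability $o(1)$, the selected vector therefore satisfies

$$|\langle\widehat\theta,\theta_*\rangle|\ge\langle\widehat\theta,\theta_*\rangle^k\ge1-k\tau^2-o(1)\ge1-\delta .$$

The total failure probability is at most $2\tau+o(1)\le\delta$. The algorithm reads at most $(3N+1)B$ observations. ∎

### D.3 Proof of Corollary 5.1

In the first two rows, the subsampled power sums $S_\beta$ equal $\rho^\beta$ and $0$. In the last two, they have orders $\rho^{g\beta}$ and $g^{-a\beta}$ for each fixed $\beta\ge1$, uniformly in $g$. For $g\ge g_0$ we thus have $S_1\le c$. The subsampled correlations also satisfy the decay condition of Theorem 4.2, with exponent $2$ in the third row and $a$ in the fourth. Substituting these power sums into (1) gives the table. ∎
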